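\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calY}{\mathcal Y}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\codim}{codim}

\title[One stable feedback suffices]{One stable feedback suffices: Simultaneous stabilization of finitely many stabilizable, locally compact linear systems}
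\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedback transformation preconditions an optimal control problem if both the feedback and the closed loop have moderate norm. We determine when a causal output feedback with this property exists, and we show that one feedback can serve several unrelated problems. We consider time-varying linear systems with common input and output spaces whose restrictions to finite horizons are compact. This class contains all discrete-time systems with finitely many inputs. We prove that any $m$ such systems, each stabilizable on its own, are stabilized by a single stable linear controller. Its norm and the closed-loop norms are bounded in terms of $m$ and the individual stability margins alone. The bounds do not involve the horizon, the dimensions or any decay rate. Consequently, the condition number estimate of Preuster, Schiela, Schaller and Stoll can be made uniform over a class of such problems by causal output feedbacks exactly when the class is uniformly stabilizable. The result is an existence theorem, and its constants must grow at least exponentially in $m$.
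\end{abstract}

\maketitle

\section{Introduction}
Unstable dynamics and long horizons slow down iterative solvers for the linear-quadratic problem
\begin{equation}\label{eq:OCP}
\min_{x,u}\ \frac12\|\calC x-y_{\rm ref}\|^2+\frac\alpha2\|u\|^2
\quad\text{s.t.}\quad \calA x-\calB u=f .
\end{equation}
Here $\calA$ is an isomorphism describing an evolution equation, $\calB$ and $\calC$ are bounded, and $\alpha>0$. Preuster, Schiela, Schaller and Stoll \cite{PSSS} propose the substitution $u=\calK x+v$ as a remedy. They assume that $\calA-\calB\calK$ is invertible and that
\begin{equation}\label{eq:ass}
\|\calK x\|\le\delta_\calK\|\calC x\|\quad\text{for all }x.
\end{equation}
With $\sigma_\calK=\|\calC(\calA-\calB\calK)^{-1}\calB\|$, they show that the condition numbers governing the condensed and the projected conjugate gradient method are at most
\begin{equation}\label{eq:Theta}
\Theta=(1+\alpha\delta_\calK^2)\Bigl(\frac{\sigma_\calK^2}{\alpha}+(1+\delta_\calK\sigma_\calK)^2\Bigr),
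\end{equation}
see \cite[Propositions 3.3 and 3.5]{PSSS}. Suitable feedbacks are then designed example by example. This leaves open for which problems $\Theta$ can be kept bounded. One may also ask whether the same feedback can be used for several problems, such as different scenarios or linearizations.

Condition \eqref{eq:ass} means that $\calK$ is a bounded operator applied to the observation. If that operator is causal, it is a \emph{stable} output feedback controller. The two questions are therefore quantitative forms of the strong and the simultaneous stabilization problem of systems theory.

For time-invariant controllers these problems have obstructions. A real rational plant has a stable stabilizing controller only under the parity interlacing condition \cite{YBL}. For stabilizable scalar plants and complex coefficients this obstruction disappears, by Treil's theorem that $H^\infty$ has stable rank one \cite{Treil}. Stabilizing $m+1$ plants amounts to stabilizing $m$ plants by a stable controller \cite{VV}, and already for three plants there is no rational criterion \cite{BG}. Khargonekar, Poolla and Tannenbaum \cite{KPT} showed that a periodic controller stabilizes any finite family of finite-dimensional, time-invariant, discrete-time plants. This is the closest earlier result we know. It applies deadbeat controllers in turn, so it depends on the state dimensions. For general time-varying plants, even the case of one plant and a stable controller was posed as an open problem by Feintuch \cite{F04}. He studied slowly varying plants \cite{F12} and showed that the answer can be negative in continuous time \cite{F08}.

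We prove that there is no obstruction for any finite number of stabilizable time-varying plants, provided that they are compact on finite horizons (Theorem~\ref{thm:main}). No state-space realization and no fading memory is assumed. The bounds depend only on the number of plants and on their stability margins. Corollary~\ref{cor:cond} draws the consequence for \eqref{eq:Theta}.

The guiding idea is to store the unstable part of the memory of a controller in the plant. Given a common controller, we first make it stable by a modification of small local rank. This damages the closed loops, but only on a sparse set of signals. By induction, a second and possibly unstable controller repairs this damage for all plants at once. Its internal signals are so sparse that they can be written into the plant and read back from the output, which removes the instability from the controller. Sending information through a plant is an idea from decentralized control \cite{AM}. We suppress the resulting cross-talk by a Cholesky factorization and by the solution of the Kadison--Singer problem \cite{MSS}, which Orr \cite{Orr} has used before to study ideals of triangular operators.

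The controller is time-varying, has memory, and is designed from the plants on the whole horizon. We make no claim about the cost of computing or applying it.

\section{Stabilization by stable feedbacks}
We state the main result in Subsection~\ref{sub:systems} and its matrix form in Subsection~\ref{sub:matrices}. Scalars may be real or complex, and $1$ denotes the identity.

\subsection{Causal systems}\label{sub:systems}
The time axis is $\{0,\dots,T\}$, $\mathbb N_0$, $[0,T]$ or $[0,\infty)$. Signals take values in separable Hilbert spaces and are square integrable on finite horizons. A \emph{system} $G$ is a linear map between such signals whose output up to time $t$ depends only on the input up to time $t$, through a bounded operator $G_t$. We put $\|G\|=\sup_t\|G_t\|$ and call $G$ \emph{stable} if this number is finite. We call $G$ \emph{locally compact} if every $G_t$ is compact. In discrete time with finitely many inputs this is automatic.

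A system $K$ is an \emph{admissible} controller for $G$ if $1-KG$ has an inverse that is a system. The closed loop $y=Gu$, $u-d_1=K(y-d_2)$ then maps $(d_1,d_2)$ to $(u,y)$ by
\[
\Pi(G,K)=\begin{bmatrix}1\\G\end{bmatrix}(1-KG)^{-1}\begin{bmatrix}1&-K\end{bmatrix}.
\]
Let $\gamma(G)$ be the infimum of $\|\Pi(G,K)\|$ over all admissible $K$, stable or not. Its reciprocal is the usual optimal stability margin, and $G$ is \emph{stabilizable} if $\gamma(G)<\infty$.

\begin{theorem}\label{thm:main}
For all $m\in\mathbb N$ and $\gamma\ge1$ there is a constant $C=C(m,\gamma)$ with the following property. Let $G_1,\dots,G_m$ be locally compact systems between the same signal spaces, with $\gamma(G_i)\le\gamma$. Then there is a system $F$, admissible for every $G_i$, such that
\[
\|F\|\le C,\qquad \|\Pi(G_i,F)\|\le C\quad(i=1,\dots,m).
\]
\end{theorem}

\subsection{Block triangular matrices}\label{sub:matrices}
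A \emph{timed space} is a finite-dimensional Hilbert space with an orthogonal decomposition $\calU=\bigoplus_{t\in\mathbb R}\calU_t$. An operator from $\calU$ to $\calY$ is \emph{causal} if it maps each $\calU_s$ into $\bigoplus_{t\ge s}\calY_t$. It is \emph{strictly causal} if its block diagonal part $\diag(\cdot)$ vanishes in addition. On causal operators, $\diag$ is multiplicative and contractive. An invertible causal operator on $\calU$ has a causal inverse. By Cholesky factorization, a positive definite operator on $\calU$ can be written both as $DD^*$ and as $O^*O$ with $D$ and $O$ causal.

Causal operators $A:\calU\to\calU$ and $B:\calU\to\calY$ form a \emph{$b$-pair} if $XA+YB=1$ for some causal $X,Y$, and $A,B,X,Y$ have norm at most $b$.

\begin{theorem}\label{thm:matrix}
For all $m$ and $b$ there is $C=C(m,b)$ such that, for any $b$-pairs $(A_i,B_i)$, $i=1,\dots,m$, on the same timed spaces, there is a causal $F$ with
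\[
\|F\|\le C,\qquad\|(A_i+FB_i)^{-1}\|\le C\quad(i=1,\dots,m).
\]
If all $B_i$ are strictly causal, then $F$ can be chosen strictly causal.
\end{theorem}

The content of this theorem is that $C$ does not depend on the number or the size of the blocks. It is proved in Section~\ref{sec:construction}. Theorem~\ref{thm:main} is deduced from it in Appendix~\ref{app:systems}.

\subsection{Illustrative scalar example}
Let $G^a$ be the system $y_{t+1}=ay_t+u_t$, $y_0=0$, on $\mathbb N_0$. For parameters $a_1,\dots,a_m$, a gain that cycles through $-a_1,\dots,-a_m$ resets each state once per period. This is the mechanism of \cite{KPT}. The same family shows two limits of Theorem~\ref{thm:main}.

First, the constant grows at least exponentially in $m$. The controller $K=-a$ gives $\gamma(G^a)\le22$ for $|a|\le4$. For any fixed controller, the response $y_m$ to a unit impulse $d_1$ at time $0$ is a monic polynomial of degree $m-1$ in $a$. Let $m\ge2$ and $a_i=4\cos\frac{(i-1)\pi}{m-1}$. By Chebyshev's alternation argument, $\max_i|y_m(a_i)|\ge2^m$. Hence $C(m,22)\ge2^m$.

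Second, time variation is necessary even for time-invariant plants. Suppose that a transfer function $F\in H^\infty$ of the delay variable $z$ stabilizes $G^{a_1}$ and $G^{a_2}$, where $a_1\ne a_2$. Then $p_i=1-a_iz-zF$ has no zeros in the unit disc. Thus $1-p_1/p_2=(a_1-a_2)z/p_2$ vanishes only at $0$ and omits the value $1$. Hurwitz's $1/16$-theorem \cite{Nehari} gives $|a_1-a_2|\le16$. So the analogue of Theorem~\ref{thm:matrix} for $H^\infty$ fails for $m=2$, although $H^\infty$ has stable rank one. In particular, the theorem is not a formal consequence of its case $m=1$.

\section{Construction of the feedback}\label{sec:construction}
We first reduce Theorem~\ref{thm:matrix} to the task of replacing a common controller by a stable one. Subsections~\ref{sub:repair}--\ref{sub:routing} provide the tools for this task, and Subsection~\ref{sub:assembly} combines them.

\subsection{Induction over the number of systems}
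Call a $b$-pair \emph{strict} if $A-1$ and $B$ are strictly causal. Consider the following statements.
\begin{enumerate}
\item[$(S_k)$] For every $b$ there is $C$ such that any $k$ strict $b$-pairs on the same spaces admit causal $X,Y$ with $\|X\|,\|Y\|,\|(XA_i+YB_i)^{-1}\|\le C$.
\item[$(F_k)$] The same holds with $X=1$.
\end{enumerate}
In $(S_k)$ we have $\diag X=\diag(XA_i+YB_i)$, so $\|(\diag X)^{-1}\|\le C$. Multiplying $X$ and $Y$ by this inverse, we may always assume $\diag X=1$.

\begin{proposition}\label{prop:core}
Assume $(S_k)$. Let $X,A_1,\dots,A_k$ be lower triangular $n\times n$ matrices with unit diagonal and norm at most $b$, and put $Z_i=1-XA_i$. Then there is a lower triangular $F$ such that $\|F\|$ and all $\|(A_i+FZ_i)^{-1}\|$ are bounded in terms of $b$ and $k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}, given Proposition~\ref{prop:core}]
$(S_1)$ holds by definition.

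\emph{$(S_k)$ implies $(F_k)$.} Take $X,Y$ from $(S_k)$ with $\diag X=1$, and multiply each pair from the right by $(XA_i+YB_i)^{-1}$. Then $1-XA_i=YB_i$. In an orthonormal basis of $\calU$ ordered by time, $X$ and $A_i$ are lower triangular with unit diagonal. If $F$ is given by Proposition~\ref{prop:core}, then $FY$ is the required feedback.

\emph{$(F_k)$ implies $(S_{k+1})$.} This is the reduction of \cite{VV}. Write the pairs as columns $\calG_0,\dots,\calG_k$ with causal left inverses $K_0,\dots,K_k$. For $i\ge1$ put $\hat A_i=K_0\calG_i$ and $\hat B_i=\calG_i-\calG_0\hat A_i$. These pairs are strict, and $K_i\calG_0\hat A_i+K_i\hat B_i=1$. Let $Q$ be the feedback that $(F_k)$ provides for them. Then $K=K_0+Q(1-\calG_0K_0)$ satisfies $K\calG_0=1$ and $K\calG_i=\hat A_i+Q\hat B_i$.

Hence $(F_m)$ holds for all $m$, and it remains to remove strictness.

Suppose first that the spaces have a single time, so that causality is no restriction. We run the same induction for arbitrary $b$-pairs. The second implication is unchanged. For the first, raise all singular values of $X$ below $1/(2bC)$ to that level. The inverses of $XA_i+YB_i$ still have norm at most $2C$, and $F=X^{-1}Y$ is a feedback of controlled norm.

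In general, we apply this to the diagonal blocks. We obtain a block diagonal $F_0$ such that $F_0$ and the inverses of $\diag(A_i+F_0B_i)$ have controlled norm. If all $B_i$ are strictly causal, then $F_0=0$ will do. Replace $A_i$ by $A_i+F_0B_i$ and multiply the pair from the right by $(\diag A_i)^{-1}$. Now $N_i=1-A_i$ is strictly causal, and an identity $X_iA_i+Y_iB_i=1$ implies
\[
(1+N_iX_i)A_i+(N_iY_i)B_i=1 .
\]
Increase all times of $\calY$ by a positive amount smaller than every gap between distinct times of $\calU$ and $\calY$. Then $N_iY_i$ stays causal and the pairs become strict. By $(F_m)$ there is a feedback $F_1$, which is strictly causal for the original times. Take $F=F_0+F_1$.
\end{proof}

For the rest of this section, $X,A_i,Z_i$ are as in Proposition~\ref{prop:core}, and
\[
W_i=Z_iX .
\]
They act on the space $V$ whose $t$-th basis vector $e_t$ has time $t$. For an interval $I\subset\{1,\dots,n\}$, let $V_I$ be the corresponding coordinate subspace and $T_I$ the principal submatrix of a matrix $T$. For lower triangular matrices, $(TT')_I=T_IT'_I$. Singular values $s_1\ge s_2\ge\dots$ are counted with multiplicity.

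\subsection{Sparse repair of the controller}\label{sub:repair}
Let $0<\sigma\le1/(4b)$ be a parameter. We measure the instability of $X^{-1}$ on $I$ by
\[
\mu(I)=\sum_l\log^+\frac{\sigma}{s_l(X_I)}
=\max_{r\ge0}\ \log\bigl(\sigma^r\|{\textstyle\bigwedge^r}X_I^{-1}\|\bigr).
\]
This vanishes on singletons. Adding an endpoint to $I$ multiplies $X_I\oplus1$, or $1\oplus X_I$, by a matrix $\Gamma$ such that $\Gamma^{\pm1}-1$ has rank at most one and norm at most $b$. All exterior powers of $\Gamma^{\pm1}$ have norm at most $1+b$, so $\mu$ changes by at most $\log(1+b)$.

By moving a dividing point from left to right, we can therefore split every interval $I$ with $|I|\ge2$ into a nonempty left part $I_-$ and a nonempty right part $I_+$ with
\begin{equation}\label{eq:balance}
|\mu(I_-)-\mu(I_+)|\le\log(1+b).
\end{equation}
We split $\{1,\dots,n\}$ recursively in this way and call the resulting intervals \emph{nodes}. The parent of a node $I$ is denoted by $\hat I$. For a timed space $J$ with times in $\{\frac32,\frac52,\dots,n-\frac12\}$ we put
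\[
j(I)=\sum_{\min I<\tau<\max I}\dim J_\tau .
\]
If $T$ is a product of causal operators $V\to J\to V$, then $\rank T_I\le j(I)$.

\begin{lemma}\label{lem:repair}
For every $\theta>0$ there are such a space $J$ and causal operators $R:J\to V$ and $L:V\to J$ with $\|R\|\le1$ and $\|L\|\le5b$, such that $\|(X-RL)^{-1}\|$ is bounded in terms of $b,\sigma,\theta$, and
\begin{equation}\label{eq:sparse}
j(I)\le j(\hat I)\le\theta\mu(I)\quad\text{for every node $I$ other than the root.}
\end{equation}
\end{lemma}

It will be essential that the bounds on $R$ and $L$ do not depend on $\sigma$ or $\theta$.

\begin{proof}
\emph{Construction.} Fix a large $\omega>e/\sigma$. We define lower triangular matrices $U_I$ with unit diagonal, starting with $U_I=1$ on singletons. Let $Q_I$ and $P_I$ be the orthogonal projections onto the spans of the right and the left singular vectors of $U_I$ with singular values outside $[1/\omega,3b]$. Let $f(I)$ be their common rank. With subscripts $\pm$ for the children of $I$, and $X_{+-}$ for the block of $X$ that maps $V_{I_-}$ to $V_{I_+}$, put
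\[
U_I=\begin{bmatrix}U_-&0\\(1-P_+)X_{+-}(1-Q_-)&U_+\end{bmatrix}.
\]
This is an orthogonal direct sum of two maps. The first is the restriction of $U_-\oplus U_+$, from $\ran(Q_-\oplus Q_+)$ onto $\ran(P_-\oplus P_+)$. The second acts between the orthogonal complements. It is block triangular, its diagonal blocks have singular values in $[1/\omega,3b]$, and its off-diagonal block has norm at most $b$. Hence $Q_I\ge Q_-\oplus Q_+$ and $P_I\ge P_-\oplus P_+$, and by induction
\[
\|U_I\|\le4b,\qquad\|U_I^{-1}\|\le\omega+b\omega^2 .
\]
Let $U$ be the matrix at the root, whose principal submatrices on nodes are the $U_I$. The difference $E=X-U$ has norm at most $5b$. It is the sum over all non-singleton nodes of the disjoint blocks
\begin{equation}\label{eq:blocks}
X_{+-}Q_-+P_+X_{+-}(1-Q_-).
\end{equation}

\emph{Factorization.} At each node choose orthonormal bases of the ranges of $Q_I-(Q_-\oplus Q_+)$ and $P_I-(P_-\oplus P_+)$. We say that these vectors $q$ and $p$ are born at $I$. Expanding the projections $Q_-$ in the first and $P_+$ in the second term of \eqref{eq:blocks} gives
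\[
E=\sum_q r_qq^*+\sum_p p\,l_p^* .
\]
Here $r_q$ is supported to the right of the node at which $q$ is born, and $l_p$ to the left of the node at which $p$ is born. Give a term $q$ born at $I$ the time $\max I+\frac12$, and a term $p$ the time $\min I-\frac12$. Terms with time $\frac12$ or $n+\frac12$ vanish and are dropped. The remaining terms index a basis of $J$, and $E=R_0L_0$ with causal factors. A term with time strictly inside a node $I$ is born at a proper descendant of $I$. Hence
\begin{equation}\label{eq:rank}
\rank E_I\le j(I)\le2f(I_-)+2f(I_+)\le2f(I).
\end{equation}
Apply the Gram--Schmidt process to the columns of $R_0$ in order of decreasing time, replacing dependent columns by zero. The result is a causal partial isometry $R$. For each $t$, its columns with time at least $t$ span the same space as those of $R_0$, and this space contains $Ee_t$. So $L=R^*E$ is causal, $\|L\|\le5b$ and $RL=E$.

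\emph{Counting.} Fix a node $I$ and write $f=f(I)$, $\mu=\mu(I)$. The two terms in \eqref{eq:blocks} are orthogonal in the Hilbert--Schmidt inner product. For fixed $q$, the vectors $X_{+-}q$ that occur are disjoint pieces of $Xq$, and likewise for $p^*X_{+-}$. Therefore $\|E_I\|_{\rm HS}^2\le2b^2f$. If $s_l(U_I)>3b$, then $s_l(E_I)>2b$, so this happens for at most $f/2$ indices. Hence at least $f/2$ singular values of $U_I$ lie below $1/\omega$.

Let $X^\flat$ arise from $X_I$ by raising the singular values below $\sigma/e$ to $\sigma/e$. At most $\mu$ of them change, and $|\det X^\flat|\le e^\mu$. The matrix $U_I(X^\flat)^{-1}$ has norm at most $4eb/\sigma$. It differs from the identity by rank at most $2f+\mu$, so at most that many of its singular values exceed $1$. At least $f/2$ of them are below $e/(\sigma\omega)$. Since $\det U_I=1$,
\[
e^{-\mu}\le\Bigl(\frac{4eb}{\sigma}\Bigr)^{2f+\mu}\Bigl(\frac{e}{\sigma\omega}\Bigr)^{f/2}.
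\]
For any $\theta'>0$, a large $\omega=\omega(b,\sigma,\theta')$ thus gives $f(I)\le\theta'\mu(I)$ at all nodes. By \eqref{eq:balance} and \eqref{eq:rank},
\[
j(\hat I)\le4\theta'\mu(I)+2\theta'\log(1+b).
\]
Choose $\theta'\le\theta/8$ so that the last term is at most $\frac12$. Then \eqref{eq:sparse} follows because $j(\hat I)$ is an integer.
\end{proof}

\subsection{Channels through the plants}
Where the controller is unstable, many signals pass through all $k$ closed loops. Part (a) of the next lemma provides signals that pass with almost the same gain. Part (b) provides signals for the operators $W_i$, whose gains may differ but are bounded below.

\begin{lemma}\label{lem:supply}
There are $\eta=\eta(b,k)\in(0,1]$ and $c=c(b,\sigma)>0$ with the following property. If $I$ is an interval and $\calV\subset V_I$ is a subspace with $\codim\calV<c\mu(I)$, then
\begin{enumerate}[label=(\alph*)]
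\item there is a unit vector $h\in\calV$ with $|\langle Z_ih,h\rangle-1|\le2b\sigma$ for all $i$;
\item there is a unit vector $h\in\calV$ with $\|(W_i)_Ih\|\ge\eta$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct $\nu$ orthonormal vectors $g\in V_I$ such that
\begin{equation}\label{eq:many}
|\langle Z_ig,g\rangle-1|\le b\sigma\quad\text{for all }i,
\qquad \nu\ge\frac{\mu(I)}{\log(2b^2/\sigma)} .
\end{equation}
Let $I_t=\{t,\dots,\max I\}$. Starting from the zero space and decreasing $t$, we define subspaces $\calN_t\subset V_{I_t}$ on which all singular values of $X_{I_t}^*$ exceed $\sigma$. On $\operatorname{span}\{e_t\}\oplus\calN_{t+1}$, the map $X_{I_t}^*$ has the form
\[
\begin{bmatrix}1&x^*\\0&X_{I_{t+1}}^*|_{\calN_{t+1}}\end{bmatrix},\qquad\|x\|\le b .
\]
Its singular values are at least $\sigma/(2b)$, and their product equals that of the lower right block. We add the right singular vectors with singular value at most $\sigma$ to our family and let $\calN_t$ be the span of the others. Each added vector satisfies
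\[
|\langle XA_ig,g\rangle|=|\langle(A_i)_{I_t}g,X_{I_t}^*g\rangle|\le b\sigma,
\]
and its removal multiplies the product of the singular values by at most $2b/\sigma$.

The final subspace has codimension $\nu$ in $V_I$. By interlacing, the $l$-th singular value of $X_I^*$ on it is at least $\max\{\sigma,s_{l+\nu}(X_I)\}$. Since $\det X_I=1$,
\[
e^{\mu(I)}=\prod_l\max\{\sigma,s_l(X_I)\}\le b^\nu(2b/\sigma)^\nu .
\]
This proves \eqref{eq:many}.

(a) One of the vectors $g$ has squared distance at most $\codim\calV/\nu\le c\log(2b^2/\sigma)$ from $\calV$. For small $c$, its normalized projection onto $\calV$ is as required.

(b) Fix $i$ and put $Z=(Z_i)_I$. This matrix is nilpotent and $\|Z\|\le z:=1+b^2$. In this part, $C_1$, $C_2$ and a small $\eta_1\le\frac14$ depend only on $b$. Let $\rho$ be the number of singular values of $Z$ above $\eta_1$. By \eqref{eq:many} and Ky Fan's inequality, $\frac34\nu\le\rho z+\frac14\nu$, so $\rho\ge\nu/(2z)$. Let $r$ be the number of singular values of $Z-Z^2$ above $\eta_1^2$. We claim that $\rho\le C_2r/\log2$.

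Write $Z-Z^2=N_0+N_1$ with $\|N_0\|\le\eta_1^2$ and $\rank N_1=r$. Let $Q$ project onto the first $\rho$ left singular vectors of $Z$, and choose $Z^+$ with $ZZ^+=Q$ and $\|Z^+\|\le1/\eta_1$. Then $ZQ=Q-(N_0+N_1)Z^+$. The matrix $P=Q+QZ(1-Q)$ is an idempotent of rank $\rho$ and norm at most $1+z$. Moreover,
\[
Z':=Z+QN_1Z^+=P-QN_0Z^++(1-Q)Z
\]
satisfies $\|Z'-P\|\le2\eta_1$. On $\mathcal D=\{\lambda\in\mathbb C:|\lambda|\ge\frac14,\ |\lambda-1|\ge\frac14\}$, the resolvent of $P$ is bounded in terms of $b$. For small $\eta_1$ the same holds along the segment from $P$ to $Z'$. So $Z'$ has $\rho$ eigenvalues in $|\lambda-1|<\frac14$, and all others lie in $|\lambda|<\frac14$. The function
\[
\varphi(\lambda)=\frac{\lambda^{|I|}}{\det(\lambda-Z')}
=\det\bigl(1+QN_1Z^+(\lambda-Z')^{-1}\bigr)
\]
has no zeros on $\mathcal D$, equals $1$ at infinity, and satisfies $|\varphi|\le C_1^r$ on $\mathcal D$. Apply Harnack's inequality to the nonnegative harmonic function $r\log C_1-\log|\varphi|$ on the connected set $\operatorname{int}\mathcal D\cup\{\infty\}$. It shows that this function lies between $0$ and $C_2r$ on the circles $|\lambda|=\frac13$ and $|\lambda|=\frac23$. By Jensen's formula, its means over the two circles differ by $\rho\log2$. The claim follows.

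Since $Z-Z^2=(W_i)_I(A_i)_I$, the matrix $(W_i)_I$ has at least $r$ singular values above $\eta_1^2/b$. For small $c$ we have $r>\codim\calV$. So there is a unit vector $v_i\in\calV$ with
\[
\|(W_i)_Iv\|\ge\frac{\eta_1^2}{b}\,|\langle v,v_i\rangle|\quad\text{for all }v\in\calV .
\]
As in Bang's lemma \cite{Bang}, choose signs that maximize the norm of $v=\sum_i\pm v_i$. Changing one sign shows that $|\langle v,v_i\rangle|\ge1$ for all $i$. Since $\|v\|\le k$, we may take $h=v/\|v\|$ and $\eta=\eta_1^2/(bk)$.
\end{proof}

\subsection{Routing a connection through the plants}\label{sub:routing}
Let $J$ be the space of Lemma~\ref{lem:repair}. The next lemma removes a strictly causal connection $N_i$ from an invertible operator $M_i$. The signal is instead encoded by $H$, sent through $S_i$ and decoded by $\Omega_i$. The operators $\Phi_i$ and $\Psi_i$ describe the cross-talk out of and into this path, which need not be small.

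\begin{lemma}\label{lem:route}
Let $\beta\ge1$. There are $C,\sigma_0>0$ depending only on $b,k,\beta$, and $\theta_0>0$ depending only on $b,k,\beta,\sigma$, such that the following holds if $\theta\le\theta_0$.

Let $J'$ be $J$ or $J\oplus J$, and let $\pi:J'\to J$ be the projection onto the last component. For $i=1,\dots,k$, let $M_i:J'\to J'$ be causal and invertible, let $\Phi_i:V\to J'$ and $\Psi_i:J'\to V$ be causal, and let $N_i:J\to J'$ be strictly causal. Assume that $M_i^{-1},\Phi_i,\Psi_i,N_i$ have norm at most $\beta$, and that either
\begin{enumerate}[label=(\alph*)]
\item $S_i=Z_i$ for all $i$ and $\sigma\le\sigma_0$, or
\item $S_i=W_i$ for all $i$.
\end{enumerate}
Then there are $H:J\to V$ and $\Omega_i:V\to J$ such that $H$ and $N_i\Omega_i$ are causal,
\[
\Lambda_i=M_i-N_i\pi+\Phi_iH\pi+N_i\Omega_i(\Psi_i+S_iH\pi)
\]
is invertible, and $\|H\|,\|\Omega_i\|,\|\Lambda_i^{-1}\|\le C$. In case (a), $\Omega_i$ does not depend on $i$.
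\end{lemma}

The proof uses the following known consequence of \cite{MSS}. Selection results of this type appear in \cite{BL}, and a derivation is given in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
For $p\in\mathbb N$ and $\beta',\delta>0$ there is $q\in\mathbb N$ with the following property. Let $p$ square matrices with zero diagonal and norm at most $\beta'$ share an index set that is partitioned into groups of size $q$. Then one can select one index per group so that all $p$ principal submatrices on the selection have norm at most $\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
Constants $C'$ depend only on $b,k,\beta$. A small $\varepsilon=\varepsilon(b,k,\beta)\in(0,1)$ is fixed in Step 4, and $C'$ does not depend on it. Put $\delta=\varepsilon^3$ and $\sigma_0=\delta/(2b)$.

\emph{Step 1: Intervals for the channels.} Label an orthonormal basis of $J$ by the pairs $(\tau,\ell)$ with $1\le\ell\le\dim J_\tau$, which we call channels. Each $\tau$ separates the children of exactly one node $I^\tau$. Let $I_{\tau,\ell}$ be the largest node in $I^\tau_+$ that begins at $\tau+\frac12$ and satisfies
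\begin{equation}\label{eq:deadline}
2k\,j(I_{\tau,\ell})<\ell .
\end{equation}
It exists because $j$ vanishes on singletons. We have $\ell\le2k\,j(\hat I_{\tau,\ell})$. This follows from maximality if $I_{\tau,\ell}\ne I_+^\tau$, and from $\dim J_\tau\le j(I^\tau)$ otherwise.

Let $I$ be a node other than the root. If $I_{\tau,\ell}\subset I$, then either $\tau$ lies strictly inside $I$, or $\tau=\min I-\frac12$ and $\ell\le2k\,j(\hat I)$. By \eqref{eq:sparse},
\begin{equation}\label{eq:demand}
\#\{(\tau,\ell):I_{\tau,\ell}\subset I\}\le3k\theta\mu(I).
\end{equation}

\emph{Step 2: Vectors for the channels.} Let $\mathcal T$ consist of the $k+k^2$ operators
\[
\Psi_iM_i^{-1}\Phi_i,\qquad \Psi_iM_i^{-1}N_i\pi M_l^{-1}\Phi_l\qquad(1\le i,l\le k).
\]
They factor causally through $J'$, so $\rank T_I\le2j(I)$ for $T\in\mathcal T$.

For every channel we choose $q$ unit vectors $h\in V_I$, $I=I_{\tau,\ell}$, as candidates. We choose them one at a time and treat descendants before their ancestors. In case (a) we take $h$ from Lemma~\ref{lem:supply}(a) and set $g_i=h$. In case (b) we take $h$ from Lemma~\ref{lem:supply}(b) and set $g_i=(W_i)_Ih/\|(W_i)_Ih\|^2$. The subspace $\calV$ is defined by the following conditions:
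\begin{itemize}
\item $T_Ih=0$ for all $T\in\mathcal T$;
\item $h\perp h'$ for every earlier candidate $h'$ whose node lies in $I$;
\item in case (b), $(W_i)_Ih\perp g_i'$ for all $i$ and the vectors $g_i'$ of these candidates.
\end{itemize}
By \eqref{eq:demand} we have $\mu(I)>0$. By \eqref{eq:sparse} and \eqref{eq:demand}, the number of linear conditions is at most $k(k+1)(2+3q)\theta\mu(I)$. This is less than $c\mu(I)$ if $\theta_0$ is small in terms of $c,k,q$.

The candidates $h$ are orthonormal. For fixed $i$, the vectors $g_i$ are orthogonal and have norm at most $1/\eta$. Hence the matrices $(\langle Th',g_i\rangle)$ and $(\langle S_ih',g_i\rangle)$, indexed by pairs of candidates, have norm at most $C'$. The former have zero diagonal. The diagonal entries of the latter are within $\delta$ of $1$. Apply Lemma~\ref{lem:select} to the off-diagonal parts of all these matrices. This determines $q$ in terms of $b,k,\beta$, and then $\theta_0$. The selected vectors are the columns of operators $\bh,\bg_i:J\to V$ with $\|\bh\|\le1$, $\|\bg_i\|\le1/\eta$ and
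\begin{equation}\label{eq:selected}
\|\bg_i^*T\bh\|\le\delta\quad(T\in\mathcal T),\qquad
\bg_i^*S_i\bh=1+\Delta_i,\quad\|\Delta_i\|\le2\delta .
\end{equation}

\emph{Step 3: Encoder and decoders.} Put $\phi_i=M_i^{-1}\Phi_i\bh$, $\psi_i=\bg_i^*\Psi_i$ and $\tilde N_i=M_i^{-1}N_i$. By \eqref{eq:selected},
\[
\|\psi_i\phi_i\|\le\delta,\qquad\|\psi_i\tilde N_i\pi\phi_l\|\le\delta .
\]
Choose a causal $D$ on $J$ with
\[
DD^*=\varepsilon^2+\varepsilon^{-2}\sum_{l=1}^k(\pi\phi_l)(\pi\phi_l)^* .
\]
This identity gives
\begin{equation}\label{eq:D}
\|D\|\le\frac{C'}\varepsilon,\qquad\|D^{-1}\|\le\frac1\varepsilon,\qquad
\|D^{-1}\pi\phi_i\|\le\varepsilon,\qquad\|\psi_i\tilde N_iD\|\le C'\varepsilon .
\end{equation}
For the last bound we used $\|\psi_i\tilde N_iD\|^2\le\varepsilon^2\|\psi_i\tilde N_i\|^2+k\delta^2/\varepsilon^2$.

We may still multiply $D$ from the right by a block diagonal unitary. We choose it so that, for every $i$, column $(\tau,\ell)$ of $N_iD$ vanishes at all times strictly inside $I_{\tau,\ell}$. By \eqref{eq:deadline}, this imposes at most $\ell-1$ linear conditions on the $\ell$-th column of the unitary on $J_\tau$. If the columns are chosen in order of decreasing $\ell$, orthogonality adds $\dim J_\tau-\ell$ conditions. So the choice is possible.

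Since $N_iD$ is strictly causal, its column $(\tau,\ell)$ is now supported at times later than $I_{\tau,\ell}$. Therefore
\[
H=\bh D^{-1},\qquad\Omega_i=D\bg_i^*
\]
make $H$ and $N_i\Omega_i$ causal. In case (a), $\Omega_i=D\bh^*$ does not depend on $i$.

\emph{Step 4: Invertibility.} We have $\Omega_iS_iH=1+D\Delta_iD^{-1}$, and thus
\[
M_i^{-1}\Lambda_i=1+PQ,\qquad
P=\begin{bmatrix}\phi_i&\tilde N_iD\end{bmatrix},\qquad
Q=\begin{bmatrix}D^{-1}\pi\\\psi_i+\Delta_iD^{-1}\pi\end{bmatrix}.
\]
The product in the other order is
\[
QP=\begin{bmatrix}
D^{-1}\pi\phi_i&D^{-1}\pi\tilde N_iD\\
\psi_i\phi_i+\Delta_iD^{-1}\pi\phi_i&\psi_i\tilde N_iD+\Delta_iD^{-1}\pi\tilde N_iD
\end{bmatrix}.
\]
By \eqref{eq:selected} and \eqref{eq:D}, its diagonal blocks have norm at most $C'\varepsilon$. The upper right block has norm at most $C'\varepsilon^{-2}$, and the lower left block at most $3\varepsilon^3$. After conjugation with $\varepsilon^{5/2}\oplus1$, the whole matrix has norm at most $C'\varepsilon^{1/2}$. Fix $\varepsilon$ so that this is at most $\frac12$. Then $\|(1+QP)^{-1}\|\le2\varepsilon^{-5/2}$, and $(1+PQ)^{-1}=1-P(1+QP)^{-1}Q$ yields the bound on $\Lambda_i^{-1}$.
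\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}\label{sub:assembly}
We apply Lemma~\ref{lem:route} twice, with values $\beta_1$ and $\beta_2$ that depend only on $b$ and $k$ and are therefore known in advance. We first fix $\sigma\le\min\{1/(4b),\sigma_0(b,k,\beta_2)\}$ and then $\theta$ below both values of $\theta_0$. Let $J,R,L$ be given by Lemma~\ref{lem:repair}. Since $J$ and $V$ have no time in common, every causal operator between them is strictly causal.

\emph{Step 1: Reduced pairs on $J$.} Apply Lemma~\ref{lem:route}(b) with $J'=J$ and
\[
M_i=1,\qquad N_i=LA_iR,\qquad\Phi_i=L(1-A_iX),\qquad\Psi_i=Z_iR .
\]
Their norms are at most some $\beta_1=\beta_1(b)$. With the resulting $H$, put
\[
R'=R+XH,\qquad A_i'=1+LH-LA_iR',\qquad B_i'=Z_iR' .
\]
Then $\Lambda_i=A_i'+N_i\Omega_iB_i'$. Multiplication by $\Lambda_i^{-1}$ shows that $(A_i',B_i')$ is a strict $b'$-pair. The number $b'$ depends only on $b$ and $k$, and not on $\sigma$ or $\theta$.

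\emph{Step 2: A common controller for the reduced pairs.} By $(S_k)$ there are causal $X':J\to J$ and $Y':V\to J$ with $\diag X'=1$, such that $X'$, $Y'$ and $(X'A_i'+Y'B_i')^{-1}$ are bounded in terms of $b$ and $k$.

\emph{Step 3: Storing its memory in the plants.} Apply Lemma~\ref{lem:route}(a) with $J'=J\oplus J$ and
\[
M_i=\begin{bmatrix}A_i'&-1\\Y'B_i'&X'\end{bmatrix},\qquad
N_i=\begin{bmatrix}0\\X'-1\end{bmatrix},\qquad
\Phi_i=\begin{bmatrix}-LA_i\\Y'Z_i\end{bmatrix},\qquad
\Psi_i=\begin{bmatrix}B_i'&0\end{bmatrix}.
\]
The Schur complement of the entry $-1$ in $M_i$ is $X'A_i'+Y'B_i'$. So the hypotheses hold with some $\beta_2=\beta_2(b,k)$. Denote the resulting encoder by $H'$ and the common decoder by $\Omega$. The operator $\Xi=Y'+(X'-1)\Omega$ is causal, and the lemma bounds the inverses of
\[
\Lambda_i'=\begin{bmatrix}A_i'&-1-LA_iH'\\\Xi B_i'&1+\Xi Z_iH'\end{bmatrix}.
\]

\emph{Step 4: The feedback.} On $V\oplus J\oplus J$ consider
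\[
\begin{bmatrix}1&R'&H'\\LA_i&1+LH&-1\\-\Xi Z_i&0&1\end{bmatrix}.
\]
The Schur complement of its upper left entry is $\Lambda_i'$. Hence this matrix has an inverse bounded in terms of $b$ and $k$, and so does the Schur complement of its lower right entry. Because $XA_i+Z_i=1$, the latter equals
\begin{equation}\label{eq:final}
\mathbb X\begin{bmatrix}A_i&0\\0&1\end{bmatrix}+\mathbb Y\begin{bmatrix}Z_i&0\end{bmatrix},
\qquad
\mathbb X=\begin{bmatrix}X&R\\L&1\end{bmatrix}\begin{bmatrix}1&H\\0&1\end{bmatrix},
\qquad
\mathbb Y=\begin{bmatrix}1+H'\Xi\\-\Xi\end{bmatrix}.
\end{equation}
The operators $\mathbb X$ and $\mathbb Y$ are causal and independent of $i$. The bound on $(X-RL)^{-1}$ in Lemma~\ref{lem:repair} bounds $\mathbb X^{-1}$. Let $F$ be the first component of $\mathbb X^{-1}\mathbb Y$. It is lower triangular, and its norm is bounded in terms of $b$ and $k$. Multiplying the first expression in \eqref{eq:final} by $\mathbb X^{-1}$ gives
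\[
\begin{bmatrix}A_i+FZ_i&0\\ *&1\end{bmatrix}.
\]
So $(A_i+FZ_i)^{-1}$ is bounded in terms of $b$ and $k$ as well. \qed

\section{Applications}
We return to the optimal control problem and then check the hypotheses for two classes of equations.

\subsection{Condition numbers of the transformed problems}
Consider $m$ problems \eqref{eq:OCP} on a finite horizon. They share $\alpha$ and the spaces of control and observation signals, while their state spaces may differ. Assume that
\[
G_i=\alpha^{-1/2}\calC_i\calA_i^{-1}\calB_i
\]
is causal and compact. A system $F$ that is admissible for all $G_i$ defines feedbacks $\calK_i=\alpha^{-1/2}F\calC_i$. They satisfy \eqref{eq:ass} with $\delta_{\calK_i}=\alpha^{-1/2}\|F\|$. Let $\Theta_i(F)$ be the corresponding bound \eqref{eq:Theta}.

\begin{corollary}\label{cor:cond}
In this setting, let $\gamma=\max_i\gamma(G_i)$. Then
\[
\gamma^2\le\inf_F\max_i\Theta_i(F)\le C'(m,\gamma),
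\]
where $C'$ depends only on $m$ and $\gamma$.
\end{corollary}

\begin{proof}
Since $1-\calK_i\calA_i^{-1}\calB_i=1-FG_i$ is invertible, so is $\calA_i-\calB_i\calK_i$, and
\[
(\calA_i-\calB_i\calK_i)^{-1}\calB_i=\calA_i^{-1}\calB_i(1-FG_i)^{-1}.
\]
With $s=\|G_i(1-FG_i)^{-1}\|$ we obtain $\sigma_{\calK_i}=\alpha^{1/2}s$ and
\[
\Theta_i(F)=(1+\|F\|^2)\bigl(s^2+(1+\|F\|s)^2\bigr).
\]
The upper bound follows from Theorem~\ref{thm:main}. The lower bound holds because $\|(1-FG_i)^{-1}\|\le1+\|F\|s$ implies $\|\Pi(G_i,F)\|^2\le\Theta_i(F)$.
\end{proof}

Now let the horizon, the discretization, the coefficients and $\alpha$ vary over any class of such problems. The estimate \eqref{eq:Theta} can be kept bounded by causal output feedbacks if and only if $\gamma$ stays bounded. In that case, any $m$ problems of the class with the same $\alpha$ and the same signal spaces share one such feedback.

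\subsection{Finite-dimensional control systems}
On $[0,\infty)$ consider $m$ systems
\[
\dot x=A_i(t)x+B_i(t)u,\qquad y=C_i(t)x,\qquad x(0)=0,
\]
with bounded measurable coefficients, common input and output dimensions, and arbitrary state dimensions. On finite horizons, their input-output maps are Hilbert--Schmidt operators. Assume that there are bounded measurable gains $K_i,L_i$ for which $A_i+B_iK_i$ and $A_i+L_iC_i$ are uniformly exponentially stable. The observer-based controller shows that each system is stabilizable. By Theorem~\ref{thm:main}, one stable controller stabilizes all of them in the input-output sense. For fixed $\alpha$, its restrictions to $[0,T]$ give condition numbers that are bounded uniformly in $T$.

\subsection{Parabolic PDEs}
On a bounded Lipschitz domain consider $m$ real equations
\[
\dot x-\operatorname{div}(\kappa_i\nabla x)+c_ix=q_iu,\qquad x(0)=0,
\]
with Neumann boundary conditions and observation of $x$ in $L^2$. The coefficients are bounded, measurable and may depend on space and time. We assume that $\kappa_i$ is uniformly elliptic and that $q_i$ takes the values $\pm1$. The equations may be unstable, and a pointwise gain that damps one of them may excite another. The operators $G_i$ are compact by the Aubin--Lions lemma.

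Let $\lambda=\alpha^{-1/2}\ge2\max_i\|c_i\|_\infty$. With the controller $K=-q_i$ and $y=\lambda x$, the closed loop reads
\[
\dot x-\operatorname{div}(\kappa_i\nabla x)+(c_i+\lambda)x=w,\qquad w=q_id_1+d_2 .
\]
Testing with $x$ gives $\|y\|\le2\|w\|$, and then $\|u\|=\|w-y\|\le3\|w\|$. Hence $\gamma(G_i)\le6$. So for every horizon and every such $\alpha$ there is one output feedback for which all $m$ condition numbers are bounded by a constant depending only on $m$.

The wave equation with energy observation in \cite{PSSS} does not have a compact control-to-observation map. Our results apply to its causal finite-dimensional discretizations, with uniform bounds as long as these are uniformly stabilizable.

\appendix
\section{Supplementary proofs}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}
We use \cite[Theorem 1.4]{MSS}: if $v_l$ are independent, finitely supported random vectors in $\mathbb C^d$ with $\sum_l\mathbb E\,v_lv_l^*=1$ and $\mathbb E\|v_l\|^2\le\epsilon$, then $\|\sum_lv_lv_l^*\|\le(1+\sqrt\epsilon)^2$ with positive probability. By adding short deterministic vectors, it suffices to assume $\sum_l\mathbb E\,v_lv_l^*\le1$.

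Let $T$ be a Hermitian contraction with zero diagonal, and let the groups have size $q_0$. Then $1+T$ is the Gram matrix of unit vectors $x_a$ with $\sum_ax_ax_a^*\le2$. For the $l$-th group put $v_l=\sqrt{q_0/2}\,x_a$, with $a$ uniformly distributed in the group. The cited theorem with $\epsilon=q_0/2$ gives a selection on which
\[
T\le\bigl(1+\sqrt{2/q_0}\bigr)^2-1 .
\]
Choose $q_0$ so that the right-hand side is at most $\delta/(2\beta')$, and let $q=q_0^{4p}$. We apply this result in turn to the real and imaginary parts of the $p$ matrices and to their negatives, all divided by $\beta'$. In each of the $4p$ rounds, what remains of each group is split into subgroups of size $q_0$. One index per group survives. The earlier inequalities persist under further selection, so all real and imaginary parts end with norm at most $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:systems}
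\emph{Perturbations.} Let $\|\Pi(G,K)\|\le\rho$ with $\rho\ge1$, and let $\Delta$ be a system with $\|\Delta\|\le1/(2\rho)$. We claim that $K$ is admissible for $G+\Delta$ and that
\begin{equation}\label{eq:perturb}
\|\Pi(G+\Delta,K)\|\le3\rho .
\end{equation}
Admissibility follows from $\|(1-KG)^{-1}K\Delta\|\le\frac12$. The perturbed loop satisfies $(u,Gu)=\Pi(G,K)(d_1,d_2-\Delta u)$. So $\|(u,Gu)\|\le2\rho\|(d_1,d_2)\|$, which gives \eqref{eq:perturb}.

\emph{Finite horizons.} Choose $K_i$ with $\|\Pi(G_i,K_i)\|\le2\gamma$, and let $0<\varepsilon\le1/(4\gamma)$. We divide the time axis into slabs. In discrete time these are the single time steps. In continuous time, compactness allows us to choose intervals so short that the block diagonal part of each $G_i$ has norm at most $\varepsilon/2$, and we discard that part.

Next we compress to sufficiently large finite-dimensional subspaces of the input and output signals on each slab. These subspaces form timed spaces $\calU$ and $\calY$. We obtain causal operators $G_i^\sharp:\calU\to\calY$, strictly causal in the continuous case, whose extensions by zero are systems with $\|G_i-G_i^\sharp\|\le\varepsilon$. By \eqref{eq:perturb}, $\Pi_i=\Pi(G_i^\sharp,K_i)$ has norm at most $6\gamma$.

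We pass to coprime factors, cf.\ \cite{DS}. Write $1+(G_i^\sharp)^*G_i^\sharp=O_i^*O_i$ with $O_i$ causal on $\calU$, and put $A_i=O_i^{-1}$ and $B_i=G_i^\sharp O_i^{-1}$. Both are contractions. Let $P$ be the orthogonal projection onto $\calU$, and define
\[
\begin{bmatrix}X_i&Y_i\end{bmatrix}=O_iP\begin{bmatrix}1&0\end{bmatrix}\Pi_i\big|_{\calU\oplus\calY} .
\]
This operator is causal between the timed spaces. Its norm is at most $6\gamma$, because $\|O_iPu\|\le\|(u,G_i^\sharp u)\|$. Since $\Pi_i$ fixes the graph of $G_i^\sharp$, we have $X_iA_i+Y_iB_i=1$.

Theorem~\ref{thm:matrix}, with a change of sign, yields a causal $F$ such that $F$ and $(A_i-FB_i)^{-1}$ are bounded in terms of $m$ and $\gamma$. In the continuous case we take $F$ strictly causal. In both cases its extension by zero is then a system that is admissible for $G_i^\sharp$. On $\calU\oplus\calY$,
\[
\Pi(G_i^\sharp,F)=\begin{bmatrix}A_i\\B_i\end{bmatrix}(A_i-FB_i)^{-1}\begin{bmatrix}1&-F\end{bmatrix},
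\]
and on the orthogonal complement $\Pi(G_i^\sharp,F)$ is a contraction. So its norm is at most some $C_1(m,\gamma)\ge1$ that does not depend on $\varepsilon$. Taking $\varepsilon\le1/(2C_1)$ from the start and using \eqref{eq:perturb} again proves the theorem for finite horizons. Let $C$ be the resulting constant.

\emph{Infinite horizons.} Let $F^{(T)}$ be the controller for the horizon $T\in\mathbb N$, extended by zero. A subsequence converges in the weak operator topology to a causal $F$ with $\|F\|\le C$. Fix $i$ and a finite horizon $t$, and restrict all operators to it. Put $G=G_i$ and $S_T=(1-F^{(T)}G)^{-1}$, so that $\|S_T\|,\|GS_T\|\le C$ for $T\ge t$.

Since $G^*$ is compact, $(1-F^{(T)}G)^*$ converges strongly to $(1-FG)^*$. The limit is therefore bounded below by $1/C$. By the Fredholm alternative, $1-FG$ has an inverse $S$. Moreover, $S_T^*\to S^*$ strongly, which gives $\|S\|,\|GS\|\le C$. As this holds for every $t$, the inverses are compatible and define a system. So $F$ is admissible for $G_i$, and $\|\Pi(G_i,F)\|^2\le2C^2(1+C^2)$. \qed

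\end{document}
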